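\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\bp}{\mathbf e}
\newcommand{\fg}{\mathfrak g}
\newcommand{\fh}{\mathfrak h}
\newcommand{\fk}{\mathfrak k}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fp}{\mathfrak p}
\newcommand{\fq}{\mathfrak q}
\newcommand{\fs}{\mathfrak s}
\newcommand{\fz}{\mathfrak z}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\bf Characterization of the distributions on homogeneous cones whose Olkin and Rubin quotient is conditionally invariant}
\author{Claude}
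\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Olkin and Rubin theorem characterizes the Wishart distribution by two properties of the quotient of $X$ by $X+Y$: it is independent of $X+Y$, and it is orthogonally invariant. We drop the first property and require the second for every division algorithm or, equivalently, conditionally on $X+Y$. For independent $X$ and $Y$ in an open homogeneous cone, and any connected closed transitive group of automorphisms, we prove that this holds if and only if an explicit subgroup acts on the two distributions by the same exponential tilts. No density, moment or nondegeneracy condition is needed. On an irreducible symmetric cone of rank at least two, the solutions not carried by a line are Wishart distributions with a common scale in which the law of the determinant is arbitrary. Disconnected groups are treated under the assumption of positive continuous densities.
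\end{abstract}

\noindent{\small{\it Keywords:} homogeneous cone, Wishart distribution, division algorithm, orthogonal group, collision invariant.}

\section{Introduction}

There is no canonical way to divide a positive definite matrix $X$ by a larger one $U=X+Y$. Each factorization $U=WW^*$ gives a quotient $V=W^{-1}XW^{*-1}$, and two quotients differ by a rotation which depends on $U$. The same is true on every homogeneous cone. For independent Wishart matrices with the same scale, the distribution of $V$ does not depend on the choice. In this paper we determine, on an arbitrary homogeneous cone, which independent variables share this property.

We first recall the history of the question. Lukacs [15] characterized the gamma distribution by the independence of $X+Y$ and $X/(X+Y)$. Olkin and Rubin [16] obtained the matrix version under the additional hypothesis that $V$ is orthogonally invariant, and Casalis and Letac [6] proved it on symmetric cones. Boutouria, Hassairi and Massam [5] carried this approach to the Wishart distributions of Andersson and Wojnar [1] on the homogeneous cones defined by certain posets. They assume that $U$ and $V$ are independent, that the quotients in certain subalgebras are invariant, and that the Cholesky entries of $X$ and $Y$ are independent. In another direction, Bobecka and Weso\l owski [4], Hassairi, Lajmi and Zine [9] and Ko\l odziejek [12] replaced invariance by the existence of regular densities. All these results keep the independence of $U$ and $V$. The regression version of Letac and Massam [14] keeps it at the level of two conditional moments.

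Here the conditional distribution of $V$ given $U$ may depend on $U$ in any way; we only require it to be invariant. Our main result, Theorem \ref{main}, concerns variables in the open cone and a connected closed transitive group. It states that conditional invariance is equivalent to a global symmetry: the stabilizers of the points in the span of the supports generate a group which multiplies the distributions of $X$ and $Y$ by the same exponentials of linear forms. The distributions are otherwise arbitrary, and may be singular or degenerate. Theorem \ref{disc} gives the same conclusion for disconnected groups, assuming positive continuous densities.

We then solve the resulting condition in two cases. On irreducible symmetric cones of rank at least two, and apart from pairs carried by a line, invariance alone forces the Wishart distribution except for the law of one scalar, the determinant (Theorem \ref{sym}). On the cones of [5], for positive continuous densities, invariance under changes of sign forces Gaussian subdiagonal Cholesky entries. There is one free variance for each edge of the Hasse diagram, whereas the Wishart distribution has one for each vertex (Theorem \ref{poset}).

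Two earlier lines of work are close to ours. Exponential families which are assumed to be invariant under a group were studied by Letac [13] and by Ishi and Ko\l odziejek [11]; in our theorem such an invariance is the conclusion. Moreover, on the Lorentz cone our hypothesis says that the pair $(X,Y)$ is in equilibrium under elastic collisions. This case is essentially Boltzmann's problem of collision invariants, whose classical and relativistic solutions are known [2, 7]. We borrow the word collision from there. The cocycles which appear below are of the kind attached by Souriau [17] to Gibbs states.

The proofs in [5, 6, 16] turn constant conditional moments into differential equations for Laplace transforms. Our conditional moments are unknown functions, and the proof of Theorem \ref{main} is geometric. We construct a group from the supports, show that the distributions are smooth along its orbits, and solve the collision equation on each pair of orbits. Section 2 contains definitions, examples and preliminary results. Section 3 contains the theorems and their proofs.

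\section{Invariant quotients on homogeneous cones}

Let $E$ be a finite-dimensional real vector space and $\Omega\subset E$ an open convex cone containing no line. Its open dual cone is $\Omega^*\subset E^*$. Throughout, $G$ is a closed subgroup of $\mathrm{Aut}(\Omega)$ which is transitive on $\Omega$, and $\fg$ is its Lie algebra. The action of $G$ on $\Omega$ is proper [18]. Hence the stabilizers
$$K_u=\{k\in G:\ ku=u\},\qquad u\in\Omega,$$
are compact. They are conjugate, with Lie algebras $\fk_u=\{A\in\fg: Au=0\}$. We fix $\bp\in\Omega$ and call $K=K_{\bp}$ the orthogonal group. For a linear subspace $F$ of $E$, we denote by $N_F$ the closed subgroup generated by the $K_u$ with $u\in F\cap\Omega$, and we write $N=N_E$.

A division algorithm is a measurable map $g:\Omega\to G$ with $g(u)u=\bp$. Let $X$ and $Y$ be independent variables in $\overline\Omega$, with distributions $\mu$ and $\nu$, such that $U=X+Y\in\Omega$ almost surely. Let $P_u$ be the conditional distribution of $X$ given $U=u$. The image of a measure $\mu$ by a map $h$ is written $h\mu$.

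\begin{prop}\label{equiv}
The following are equivalent.

(a) The distribution of $g(U)X$ is $K$-invariant for every division algorithm $g$.

(b) The distribution of $g(U)X$ does not depend on $g$.

(c) For almost every $u$, $P_u$ is $K_u$-invariant.
\end{prop}

\begin{proof}
Two algorithms differ by a factor $k(u)\in K$, so the two distributions have the same average over $K$. Thus (a) implies (b). Assume (b), and replace $g$ by $kg$ on a Borel set $B$. We find that $g(U)X$ and $kg(U)X$ have the same distribution on the event $U\in B$. Letting $k$ run through a countable dense subset of $K$ gives (c). Clearly (c) implies (a).
\end{proof}

We call the pair $(X,Y)$ \emph{isotropic} when these conditions hold. The two hypotheses of Olkin and Rubin, for one algorithm, imply isotropy. If $(X,Y)$ is isotropic, so is $(hX,hY)$ for $h\in G$. A \emph{collision} is the replacement of $(x,y)$ by $(kx,ky)$ with $k\in K_{x+y}$. It preserves the sum.

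\begin{example}\label{exsym}
Let $\Omega$ be an irreducible symmetric cone of rank at least two, and $G$ the identity component of $\mathrm{Aut}(\Omega)$. We use the following standard facts, for which we refer to [8]. We have $G=\R_+^*\times G_1$, where $G_1$ is connected, semisimple, noncompact and irreducible on $E$. Its orbits in $\Omega$ are the level sets of $\det$. The vectors fixed by $K_u$ form the line $\R u$, and $K$ is irreducible on $\fg_1/\fk$, which is the space of elements of trace zero. Consequently, $K_u$ and $K_v$ generate $G_1$ whenever $u$ and $v$ are not proportional. In particular $N=G_1$.
\end{example}

\begin{example}
Let $\Omega=\{(m,z,w)\in\R\times\R^d\times\R:\ m>0,\ mw>|z|^2\}$, $d\ge2$. With the group of Example \ref{exsym}, our collisions are the relativistic elastic collisions. A smaller transitive group is generated by the rotations of $z$, the dilations $(a^2m,abz,b^2w)$ with $a,b>0$, and the maps $(m,z+mv,w+2\langle z,v\rangle+m|v|^2)$. Its collisions are the classical ones, for particles of mass $m$, momentum $z$ and total energy $w/2$.
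\end{example}

\begin{example}\label{exposet}
Let $(I,\preceq)$ be a finite poset in which every interval is a chain, as is the case under condition (F) of [5]. Let $\F=\R$ or $\C$. Let $E$ be the space of Hermitian $I\times I$ matrices over $\F$ which vanish at the incomparable pairs, and let $\pr$ set these entries to zero. Let $\mathcal T$ be the group of invertible matrices with $t_{ij}=0$ unless $j\preceq i$. Its subgroups with positive diagonal and with unit diagonal are $\mathcal T^+$ and $\mathcal T^1$.

The cone $\Omega$ consists of the $x\in E$ whose restriction to each set $\{j:j\preceq i\}$ is positive definite. Two incomparable elements of such a set have no common lower bound. It follows that each $x\in\Omega$ is uniquely $\pr(TT^*)$ with $T\in\mathcal T^+$, and that
$$Z\cdot x:=\pr(ZxZ^*)=\pr\big((ZT)(ZT)^*\big),\qquad Z\in\mathcal T.$$
For $\F=\R$ these are the cones of the characterization in [5]. We take for $G$ the image of $\mathcal T$, which is connected if $\F=\C$, and for $\bp$ the identity matrix. Then $K$ is given by the diagonal matrices with entries of modulus one. Let $e_{ij}$ be the matrix units. For $j\prec i$, each $1+ze_{ij}$ is the commutator of a change of sign with an element of $\mathcal T^1$. Hence $N=K\mathcal T^1$, and an $N$-orbit is obtained by fixing the diagonal of $T$.
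\end{example}

We say that a subgroup $L$ of $G$ \emph{acts by common tilts} if for every $h\in L$ there is $c_h\in E^*$ such that
\begin{equation}\label{tilt}
h\mu=e^{c_h}\mu\qquad\text{and}\qquad h\nu=e^{c_h}\nu .
\end{equation}

\begin{prop}\label{suff}
Suppose that a closed subgroup $L$ acts by common tilts.

(i) If $K_U\subset L$ almost surely, then $(X,Y)$ is isotropic.

(ii) If the supports of $\mu$ and $\nu$ together span $E$, then $c_h$ is unique, is smooth in $h$, and satisfies $c_{hh'}=c_h+c_{h'}\circ h^{-1}$.
\end{prop}

\begin{proof}
(i) The distribution of $(hX,hY)$ has the density $e^{c_h(x+y)}$ with respect to that of $(X,Y)$. Since this is a positive function of the sum, $hP_u=P_{hu}$ for almost every $u$. By Fubini's theorem, for almost every $u$ this equality holds for Haar almost every $h\in L$. Fix such a $u$ with $K_u\subset L$, and let $k\in K_u$. There is $h$ such that the equality holds for both $h$ and $hk$. Then $hkP_u=P_{hu}=hP_u$, so $kP_u=P_u$.

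(ii) Uniqueness is clear and gives the identity. The pairs $(h,c_h)$ form a closed subgroup of $L\ltimes E^*$. Its projection onto $L$ is a bijective continuous homomorphism, hence an isomorphism of Lie groups.
\end{proof}

For the rest of this section, let $G$ be connected. Since $\Omega$ is simply connected, the $K_u$ are connected. They have the same dimension, so $K_u\subset K_v$ implies $K_u=K_v$. Fix an inner product on $\fg$, and let $\Pi_u$ be the orthogonal projection onto $\fk_u$. It is analytic in $u$, since $A\mapsto Au$ has constant rank. The exponential map of $K_u$ is onto, so all collisions are given by the analytic diffeomorphisms
\begin{equation}\label{phi}
\Phi_A(x,y)=\big(\exp(\Pi_{x+y}A)x,\ \exp(\Pi_{x+y}A)y\big),\qquad A\in\fg,
\end{equation}
of $\Omega\times\Omega$. They preserve the distribution of an isotropic pair.

\begin{prop}\label{groups}
Let $G$ be connected.

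(a) For a subspace $\fs$ of $\fg$, the set $\{u\in\Omega:\fk_u\subset\fs\}$ is defined in $\Omega$ by polynomial equations.

(b) If a closed connected subgroup $L$ contains $K_u$ and $K_v$, they are conjugate in $L$. A normal analytic subgroup of $L$ which contains $K_u$ is closed.

(c) The closed subgroup generated by a family of stabilizers is connected, and its orbits in $\Omega$ are closed submanifolds of $E$.
\end{prop}

\begin{proof}
(a) The condition says that $A\mapsto(Au,\,A\bmod\fs)$ has rank at most $\dim E$.

(b) By averaging, every compact subgroup of $G$ fixes a point of $\Omega$. So $K_u$ and $K_v$ are maximal compact subgroups of $L$. In a connected Lie group, the maximal compact subgroups are conjugate and are deformation retracts [10]. In particular, the inverse image of $K_u$ in the universal cover of $L$ is connected. The inverse image of the given normal subgroup is therefore a normal analytic subgroup of a simply connected group, and such a subgroup is closed [10].

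(c) Connectedness is clear. By properness, the orbits are closed submanifolds of $\Omega$. The elements of the group have determinant one, so they preserve the function $\int_{\Omega^*}e^{-\theta(x)}d\theta$. This function tends to infinity at the boundary of $\Omega$ [18].
\end{proof}

\section{Main characterization results}

In all the statements, $X$ and $Y$ are independent.

\begin{theorem}\label{main}
Let $G$ be connected and let $X$ and $Y$ take their values in $\Omega$. Let $F$ be the linear span of the supports of $\mu$ and $\nu$. Then $(X,Y)$ is isotropic if and only if $N_F$ acts by common tilts.
\end{theorem}

\begin{theorem}\label{disc}
Let $G$ be connected or not, and let $X$ and $Y$ have positive continuous densities on $\Omega$. Then $(X,Y)$ is isotropic if and only if $N$ acts by common tilts.
\end{theorem}

Some assumption is needed for disconnected groups. Take the real $2\times2$ matrices in Example \ref{exposet}, and let $X$ and $Y$ have the same distribution, with $t_{11}=t_{22}=1$. The only nontrivial collision exchanges $X$ and $Y$. The pair is therefore isotropic whatever the distribution of $t_{21}$.

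We next make (\ref{tilt}) explicit. On a symmetric cone, let $W_{\theta,\delta}$ be the Wishart distribution with density proportional to $(\det x)^\lambda e^{-\theta(x)}$, conditioned on $\det x=\delta$. Here $\theta\in\Omega^*$ and $\delta>0$. It is proportional to $e^{-\theta}$ times the $N$-invariant measure on this level set, and does not depend on $\lambda$. For real $r\times r$ matrices and $0\le n<r$, let $W^{(n)}_\theta$ be the singular Wishart distribution of $\sum_{i=1}^n\xi_i\xi_i^*$, where the $\xi_i\in\R^r$ are independent with density proportional to $e^{-\theta(\xi\xi^*)}$.

\begin{theorem}\label{sym}
Let $\Omega$ and $G$ be as in Example \ref{exsym}. Suppose that $X$ and $Y$ are not carried by the same line through the origin.

(i) If $X,Y\in\Omega$, the pair is isotropic if and only if there is $\theta\in\Omega^*$ such that $\mu$ and $\nu$ are mixtures of the $W_{\theta,\delta}$, $\delta>0$.

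(ii) Let $\Omega$ be the cone of real positive definite $r\times r$ matrices. Let $X,Y\in\overline\Omega$ and $X+Y\in\Omega$, neither variable being almost surely zero. The pair is isotropic if and only if there is $\theta\in\Omega^*$ such that $\mu$ and $\nu$ are mixtures of the $W_{\theta,\delta}$ and the $W_\theta^{(n)}$.

(iii) In an isotropic pair of real positive definite matrices, $X$ is Wishart if and only if the diagonal entries of its Cholesky factor are independent.
\end{theorem}

\begin{theorem}\label{poset}
Let $\Omega$ and $G$ be as in Example \ref{exposet}, and let $X,Y\in\Omega$. If $\F=\C$, suppose that their supports together span $E$. If $\F=\R$, suppose that they have positive continuous densities. Then $(X,Y)$ is isotropic if and only if
$$X=Z\cdot\pr(TT^*),\qquad Y=Z\cdot\pr(MM^*),$$
where $Z\in\mathcal T^1$ is constant and $T,M\in\mathcal T^+$ have the following properties.

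(a) The entries $t_{ij}$ and $m_{ij}$, $j\prec i$, are centered Gaussian (circular if $\F=\C$), and are independent of each other and of the diagonals of $T$ and $M$.

(b) The entries $t_{ij}$ and $m_{ij}$ have the same variance $\tau_{ij}>0$, which depends only on the last edge of the chain from $j$ to $i$.
\end{theorem}

Thus, for singular real matrices of constant positive ranks with an invertible sum, isotropy alone characterizes the Wishart distribution. Part (iii) of Theorem \ref{sym} shows that, in the matrix case, the Cholesky hypothesis of [5] and isotropy suffice, without independence of the sum and the quotient. For the Wishart distributions of [1, 5], $\tau_{ij}$ depends only on $i$. Hence, as soon as an element of $I$ covers two others, there are isotropic pairs which are not Wishart even conditionally on their Cholesky diagonals.

\medskip
The proof of Theorem \ref{main} needs four lemmas. In them, $G$ is connected, $(X,Y)$ is an isotropic pair in $\Omega$, and $S,S'$ are the supports of $\mu,\nu$ in $\Omega$. We denote by $H$ the closed subgroup generated by the $K_{x+y}$ with $(x,y)\in S\times S'$, and by $\fh$ its Lie algebra.

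\begin{lemma}\label{support}
The group $H$ contains $K_v$ for every $v\in S\cup S'$, and it preserves the Zariski closures of $S$ and of $S'$.
\end{lemma}

\begin{proof}
Call a product of two subsets of $\Omega$ stable if it is preserved by collisions. The product $S\times S'$ is stable, because the homeomorphisms (\ref{phi}) preserve $\mu\otimes\nu$.

For $x,y\in\Omega$, let $R(x,y)\times R'(x,y)$ be the smallest stable product containing $(x,y)$. It is the increasing union of the products $R_n\times R'_n$ defined as follows: $R_0=\{x\}$, $R_0'=\{y\}$, and $R_{n+1},R'_{n+1}$ are the two projections of $\bigcup_A\Phi_A(R_n\times R_n')$. By induction, $R_n\times R'_n$ is the image of a vector space under a map $\alpha\mapsto\Psi_n(x,y,\alpha)$, analytic in all its arguments, with $\Psi_n(x,y,0)=(x,y)$. For $k\in K_{x+y}$, the points $(x,y)$ and $(kx,ky)$ generate the same stable product. Since the construction commutes with $G$,
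\begin{equation}\label{self}
R(x,y)\text{ and }R'(x,y)\text{ are invariant under }K_{x+y}.
\end{equation}

Fix $(x,y)\in S\times S'$ and write $R,R'$ for these two sets. Let $H_1\subset H$ be the closed group generated by the $K_{x'+y'}$ with $(x',y')\in R\times R'$. Then $R\subset H_1x$ and $R'\subset H_1y$.

\emph{Step 1: $H_1$ preserves the Zariski closure of $R'$.} Let $I_d(x',y')$ be the space of polynomials of degree at most $d$ which vanish on $R'(x',y')$. The space $I_d(x,y)$ is defined by finitely many linearly independent evaluations, at the second components of points $\Psi_n(x,y,\alpha_j)$. These evaluations remain independent when $(x,y)$ is moved slightly. Hence $\dim I_d(x',y')\le\dim I_d(x,y)$ for $(x',y')$ near $(x,y)$.

Now fix any $n$ and take $(x',y')=\Psi_n(x,y,\alpha)$. Then $R'(x',y')\subset R'$, so $I_d(x',y')\supset I_d(x,y)$. For small $\alpha$ the two spaces are therefore equal. By (\ref{self}) applied to $(x',y')$,
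$$f\big(\exp(\Pi_{x'+y'}A)z\big)=0\qquad\text{for } f\in I_d(x,y),\ z\in R',\ A\in\fg .$$
This holds for small $\alpha$, hence for all $\alpha$ by analyticity. As $n$ and $d$ are arbitrary, the claim follows.

\emph{Step 2: $K_x\subset H_1$.} By Proposition \ref{groups}(c), the closures of $R$ and $R'$ in $E$ lie in $H_1x$ and $H_1y$. Their product is stable. Every $\theta\in\Omega^*$ attains its minimum on each of them. Choose $\theta$ at which the concave function $\theta\mapsto\min_{\overline R}\theta$ is differentiable. The minimizer $x_1\in\overline R$ is then unique. Let $y_1$ minimize $\theta$ on $\overline{R'}$.

A collision preserves $\theta(x_1)+\theta(y_1)$, so it sends minimizers to minimizers, and it must fix $x_1$. Thus $K_{x_1}=K_{x_1+y_1}$. This group lies in $H_1$ by continuity of $\Pi_u$. Since $x\in H_1x_1$, we get $K_x\subset H_1$.

\emph{Step 3.} By Steps 1 and 2, $K_xy$ lies in the Zariski closure of $S'$ for every $(x,y)\in S\times S'$. So the closed group $H_X$ generated by the $K_x$, $x\in S$, preserves this Zariski closure, and $H_X\subset H$.

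Conversely, let $u=x+y$. The closed group $H_2$ generated by the $K_{kx}$, $k\in K_u$, lies in $H_X$ and is normal in the closed connected group $K_uH_2$. In this last group $K_u$ is conjugate to $K_x\subset H_2$, by Proposition \ref{groups}(b). Hence $K_u\subset H_2$, and $H=H_X$. Exchanging $X$ and $Y$ completes the proof.
\end{proof}

Put $Q=\{v\in\Omega:K_v\subset H\}$. This set is $H$-invariant and contains $S$, $S'$ and $S+S'$. A polynomial vanishing on $S+S'$ vanishes on the sum of the two Zariski closures. Thus Lemma \ref{support} and Proposition \ref{groups}(a) give
\begin{equation}\label{sumQ}
HS+HS'\subset Q .
\end{equation}
The groups $K_v$, $v\in Q$, are conjugate in $H$. Their Lie algebras span an ideal of $\fh$. The corresponding analytic subgroup is dense in $H$, and is closed by Proposition \ref{groups}(b). Therefore
\begin{equation}\label{spanh}
\fh=\mathrm{span}\{\Ad(h)\fk_v:\ h\in H\}\qquad\text{for each }v\in Q .
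\end{equation}

From now on the base point $\bp$ is an arbitrary point of $Q$, and $\fk=\fk_{\bp}$. Give $E$ a $K$-invariant inner product, and let $E_0$ be the space of $K$-fixed vectors. By conjugacy, every $H$-orbit in $Q$ meets $E_0$. Let $\fz$ be the centralizer of $K$ in $\fg$, and put $\fm=\fk+\fz$. Choose $K$-invariant subspaces $\fp$ and $\fq$ with
$$\fh=(\fh\cap\fm)\oplus\fp,\qquad \fg=\fm\oplus\fp\oplus\fq .$$

\begin{lemma}\label{local}
Let $s\in HS\cap E_0$ and $t\in HS'\cap E_0$.

(a) Near $s+t$, the set $Q$ is a submanifold, parametrized by $(C,\sigma)\mapsto\exp(C)\sigma$ with $C\in\fp$ near $0$ and $\sigma\in E_0$ near $s+t$.

(b) We have $\fp s=\fp t=\fp(s+t)$. This space $W$ does not depend on $s$ and $t$. It is $K$-invariant and orthogonal to $E_0$.

(c) For each $x\in S$, the spaces $\fk_{x+y}$, $y\in S'$, span $\fh$. The same holds with $S$ and $S'$ exchanged.
\end{lemma}

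\begin{proof}
(a) Let $v\in E_0\cap\Omega$. The map $C\mapsto Cv$ from $\fg$ onto $E$ is $K$-equivariant, with kernel $\fk$. Hence $E_0=\fz v$ and $E=E_0\oplus\fp v\oplus\fq v$. So $(C,D,\sigma)\mapsto\exp(C)\exp(D)\sigma$ is a local diffeomorphism from $\fp\times\fq\times E_0$ to $E$ at $(0,0,v)$.

The image point lies in $Q$ if and only if $\Ad(\exp D)\fk\subset\fh$. The map $\fq\to\mathrm{Hom}(\fk,\fg/\fh)$ induced by $D\mapsto\Ad(\exp D)$ has an injective differential at $0$. Indeed, $[D,\fk]\subset\fh$ gives $[D,\fk]\subset\fh\cap\fq=0$, so $D\in\fz\cap\fq=0$. Thus $D=0$ is the only small solution.

(b) The spaces $\fp s$, $\fp t$ and $\fp(s+t)$ are isomorphic to $\fp$ as $K$-modules, hence orthogonal to $E_0$. By (\ref{sumQ}), $Hs+t\subset Q$. So $\fp s$ lies in the tangent space $E_0\oplus\fp(s+t)$, and therefore equals $\fp(s+t)$. The same argument applies to $\fp t$. The equality $\fp s=\fp t$ for all $s$ and $t$ shows that the space is constant.

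(c) Take $\bp=s=x$, and let $\fs\subset\fh$ be the span in question. By Proposition \ref{groups}(a) and Lemma \ref{support}, $\fk_{x+y}\subset\fs$ for all $y\in HS'$. For small $C'\in\fp$, use (a) to write $s+\exp(C')t=\exp(C)\sigma$. The differential of $C'\mapsto C$ at $0$ is given by $C(s+t)=C't$, and is invertible. Hence $\Ad(\exp C)\fk\subset\fs$ for all small $C\in\fp$. Since $\fm$ normalizes $\fk$, we get $\Ad(h)\fk\subset\fs$ for $h\in H$ near the identity, and then for all $h\in H$ by analyticity. We conclude by (\ref{spanh}).
\end{proof}

The next lemma takes the place of a density assumption.

\begin{lemma}\label{score}
The sets $S$ and $S'$ are $H$-invariant. For $C\in\fh$ there is a function $a_C$ on $S$, linear in $C$ and locally the restriction of an analytic function, such that
\begin{equation}\label{RN}
\exp(\varepsilon C)\mu=\exp\Big(\int_0^\varepsilon a_C\circ\exp(-\tau C)\,d\tau\Big)\,\mu,\qquad\varepsilon\in\R .
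\end{equation}
There is a similar function $b_C$ on $S'$ for $\nu$. The sum $a_C(x)+b_C(y)$ is invariant under collisions, and it vanishes when $C\in\fk_{x+y}$.
\end{lemma}

\begin{proof}
Let $A\in\fg$ and write $A(u)=\Pi_uA$. Differentiating the invariance of $\mu\otimes\nu$ under $\Phi_{\varepsilon A}$ gives
\begin{equation}\label{inf}
\iint d\psi_{(x,y)}\big(A(x+y)x,\,A(x+y)y\big)\,\mu(dx)\nu(dy)=0
\end{equation}
for $\psi\in C_c^\infty(\Omega\times\Omega)$. For $\psi=\varphi(x)f(y)$, this reads
\begin{equation}\label{field}
\int d\varphi_x\big(B(x)x\big)\,\mu(dx)=\int\varphi\,\rho\,d\mu,
\end{equation}
where
$$B(x)=\int f(y)A(x+y)\,\nu(dy),\qquad \rho(x)=-\int df_y\big(A(x+y)y\big)\,\nu(dy).$$
Both functions are analytic on $\Omega$, and $B(x)\in\fh$ for $x\in S$.

Let $x_0\in S$. By Lemma \ref{local}(c), the values $B(x_0)$ span $\fh$ as $A$ and $f$ vary. Choose pairs $(B_j,\rho_j)$ such that the $B_j(x_0)$ form a basis. For $C\in\fh$ there are analytic functions $\gamma_j$ near $x_0$ such that $C=\sum\gamma_jB_j$ on $S$ near $x_0$. Apply (\ref{field}) to $B_j$ and $\gamma_j\varphi$, and sum over $j$. For $\varphi$ supported near $x_0$, we obtain
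\begin{equation}\label{div}
\int d\varphi_x(Cx)\,\mu(dx)=\int\varphi\,a_C\,d\mu,
\end{equation}
with $a_C(x)=\sum_j\big(\gamma_j(x)\rho_j(x)-(d\gamma_j)_x(B_j(x)x)\big)$. A continuous function satisfying (\ref{div}) is unique on the support. The local definitions therefore agree, $a_C$ is linear in $C$, and (\ref{div}) holds for every test function.

Extend $a_C$ smoothly to $\Omega$ by a partition of unity. By (\ref{div}), the measures $\mu_\varepsilon=\exp(\varepsilon C)\mu$ satisfy $\frac{d}{d\varepsilon}\mu_\varepsilon=(a_C\circ\exp(-\varepsilon C))\mu_\varepsilon$ in the sense of distributions. This gives (\ref{RN}) and the invariance of $S$. The same argument applies to $\nu$.

The pair $(\exp(\varepsilon C)X,\exp(\varepsilon C)Y)$ is isotropic. Its density with respect to $\mu\otimes\nu$ is continuous, and is therefore invariant under every $\Phi_A$ at every point of $S\times S'$. Differentiating in $\varepsilon$ shows that $a_C(x)+b_C(y)$ is invariant.

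For the last assertion, let $(C_j)$ be an orthonormal basis of $\fh$, and put $f_j(u)=\langle A(u),C_j\rangle$. On $Q$ we have $A(u)=\sum f_j(u)C_j$. Apply (\ref{div}) and its analogue for $\nu$ to $f_j(x+y)\psi(x,y)$, sum over $j$, and compare with (\ref{inf}). For $(x,y)\in S\times S'$ and $u=x+y$, we find
$$a_{A(u)}(x)+b_{A(u)}(y)=\sum_j(df_j)_u(C_ju).$$
The right side is the trace of the endomorphism $\Lambda:C\mapsto dA_u(Cu)$ of $\fh$, which vanishes on $\fk_u$. Differentiating $A(v)v=0$ at $u$ in the direction $Cu$ gives $\Lambda C+[A(u),C]\in\fk_u$. Thus $\tr\Lambda$ is the trace of $-\mathrm{ad}\,A(u)$ on $\fh/\fk_u$, which is zero because $K_u$ is compact. Finally, $A(u)$ is an arbitrary element of $\fk_u$.
\end{proof}

Let $\pi$ be the orthogonal projection of $E$ onto $W$. It commutes with $K$.

\begin{lemma}\label{orbit}
Let $s\in S\cap E_0$ and $t\in S'\cap E_0$. Let $a$ and $b$ be analytic functions on $Hs$ and $Ht$. Suppose that $a(x)+b(y)$ is invariant under collisions and vanishes when $x+y\in E_0$. Then there is $w\in W$ such that
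$$a(x)=a(s)+\langle w,x\rangle\ \text{ on }Hs,\qquad b(y)=b(t)+\langle w,y\rangle\ \text{ on }Ht .$$
Either of these identities determines $w$.
\end{lemma}

\begin{proof}
The tangent spaces of $Hs$ at $s$ and of $Ht$ at $t$ contain $W$. This gives the last assertion, and shows that $\pi$ is a submersion on the two orbits at these points. By Lemma \ref{local}, $Q$ has the tangent space $E_0\oplus W$ at $s+t$, and it contains $E_0\cap\Omega$. Near $s+t$, the zero set of $\pi$ in $Q$ is therefore $E_0$.

Let $(x,y)\in Hs\times Ht$ be near $(s,t)$, with $\pi x=-\pi y$. By (\ref{sumQ}) and the above, $u=x+y\in E_0$, so $a(x)=-b(y)$. Hence there is an analytic function $\alpha$ on a ball centered at $0$ in $W$ such that, near $s$ and $t$,
$$a(x)=\alpha(\pi x),\qquad b(y)=-\alpha(-\pi y).$$

Take such a pair $(x,y)$, put $\xi=\pi x$, and let $C\in\fp$. The pairs $(\exp(\varepsilon C)kx,\exp(\varepsilon C)ky)$, $k\in K$, are obtained from one another by collisions. So the value of $a+b$ on them does not depend on $k$. Its derivative at $\varepsilon=0$ is
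$$\langle\nabla\alpha(k\xi),\,\pi Ckx+\pi Cky\rangle=\langle\nabla\alpha(k\xi),\,\pi Cu\rangle .$$
For $u$ near $s+t$ we have $\pi(\fp u)=W$. It follows that, for all small $\xi\in W$,
\begin{equation}\label{grad}
\nabla\alpha(k\xi)=\nabla\alpha(\xi),\qquad k\in K .
\end{equation}

Let $J(\xi)$ be the Hessian of $\alpha$. Differentiating (\ref{grad}) in $\xi$ gives $J(k\xi)=J(\xi)k^{-1}$. This operator is symmetric, so $J(\xi)k^{-1}=kJ(\xi)$. Thus $AJ(\xi)=-J(\xi)A$ for $A\in\fk$. Differentiating (\ref{grad}) in $k$ gives $J(\xi)A\xi=0$. Together these identities yield $AJ(\xi)\xi=0$ for all $A\in\fk$. Since $K$ is connected and fixes no nonzero vector of $W$, we have $J(\xi)\xi=0$.

Thus $\nabla\alpha$ is constant along rays, and equals $w=\nabla\alpha(0)$. The two identities hold near $s$ and $t$, and extend to the connected orbits by analyticity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
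Sufficiency is Proposition \ref{suff}(i). Suppose that $(X,Y)$ is isotropic.

Let $A\in\fk$. By Lemma \ref{score}, we can apply Lemma \ref{orbit} to $a_A$ and $b_A$, for any $s\in S\cap E_0$ and $t\in S'\cap E_0$. The resulting vector $w$ is determined by $s$ alone and also by $t$ alone, so it depends on neither.

We claim that $a_A(s)=0$. If $\exp A$ is the identity, the continuous density in (\ref{RN}) for $\varepsilon=1$ equals one on $S$. Its value at the fixed point $s$ is $e^{a_A(s)}$, so $a_A(s)=0$. Such elements $A$ span the Lie algebra of every maximal torus of $K$, and hence span $\fk$. This proves the claim. Similarly $b_A(t)=0$.

Every $H$-orbit in $S$ or $S'$ meets $E_0$. Consequently $a_A$ and $b_A$ are the restrictions of the same linear form. The point $\bp\in Q$ was arbitrary, so by (\ref{spanh}) this is true for every $A\in\fh$. By (\ref{RN}), the one-parameter subgroups of $H$ act by common tilts, and so does $H$.

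It remains to show that $H=N_F$. Clearly $H\subset N_F$. Let $\ell$ be a linear form vanishing on $E_0\oplus W$. Lemma \ref{orbit} applies to $a=b=\ell$, and differentiation at $s$ along $W$ gives $w=0$. So $\ell$ vanishes on $S$ and $S'$, and $F\subset E_0\oplus W$. The space $F$ is $H$-invariant, so it contains $W=\fp s$. Therefore $F=(F\cap E_0)\oplus W$.

It follows that $(C,\sigma)\mapsto\exp(C)\sigma$ is a local diffeomorphism from $\fp\times(F\cap E_0)$ to $F$ at $(0,s)$. Thus $Q$ contains a nonempty open subset of $F$. By Proposition \ref{groups}(a) it contains $F\cap\Omega$, which means that $N_F\subset H$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{disc}]
Sufficiency is again Proposition \ref{suff}(i). Suppose that the pair is isotropic, and let $a,b$ be the logarithms of the densities. The stabilizers preserve Lebesgue measure, and the map $h\mapsto h\bp$ has continuous local sections. By continuity, $a(x)+b(y)$ is therefore invariant under every collision.

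Fix $k_0\in K$, and put $a'=a\circ k_0-a$ and $b'=b\circ k_0-b$. Then $a'(x)+b'(y)$ is also invariant under collisions. Let $\pi_1=1-\int_Kk\,dk$ and $E_1=\pi_1E$. Adding large multiples of $\bp$ shows that $\pi_1\Omega=E_1$. If $\pi_1(x+y)=0$, then $k_0\in K_{x+y}$, so $a'(x)+b'(y)=0$. Hence
$$a'(x)=\alpha(\pi_1x),\qquad b'(y)=-\alpha(-\pi_1y),$$
with $\alpha$ continuous on $E_1$ and $\alpha(0)=a'(\bp)=0$.

Let $w,\xi\in E_1$, $k\in K$ and $0<\tau<1$. For large $n$, the points
$$u=n\bp+w,\qquad x=\tau u+\xi,\qquad y=(1-\tau)u-\xi$$
lie in $\Omega$. Since $u/n\to\bp$, there are $k_n\in K_u$ with $k_n\to k$. The collision by $k_n$ replaces $\xi$ by $k_n\xi$. Letting $n\to\infty$ and then $\tau\to1$, we obtain
$$\alpha(w+k\xi)-\alpha(k\xi)=\alpha(w+\xi)-\alpha(\xi).$$
So, for $\delta=k\xi-\xi$, the difference $\alpha(\cdot+\delta)-\alpha$ is constant. The vectors with this last property form a group. This group contains the subspaces $(k-1)E_1$, whose sum is $E_1$. Thus $\alpha$ is additive, hence linear, and $a'=b'$ is a linear form.

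The same holds for each conjugate of $K$. Since the densities are positive and continuous, the elements $h$ satisfying (\ref{tilt}) form a closed subgroup, which therefore contains $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sym}]
If $\mu$ and $\nu$ have the form in (i) or (ii), then $e^\theta\mu$ and $e^\theta\nu$ are $N$-invariant, and Proposition \ref{suff}(i) applies. For the converse, we first show that $N$ acts by common tilts. In case (i), this follows from Theorem \ref{main} and Example \ref{exsym}.

In case (ii), let $R$ be an antisymmetric matrix. The maps $x\mapsto\exp(\varepsilon uR)\,x\,\exp(\varepsilon uR)^*$ are the one-parameter subgroups of $K_u$. The corresponding collisions have the velocity $\dot x=yRx-xRy=-\dot y$. For $\eta,\eta'\in\Omega^*$, differentiate the expectation of $e^{-\eta(X)-\eta'(Y)}$ along them; the derivative of the integrand is bounded. Put $\mu'=e^{-\eta'}\mu$ and $\nu'=e^{-\eta'}\nu$, with first moments $m=\int x\,d\mu'$ and $m'=\int y\,d\nu'$. We get
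$$\int(\eta-\eta')(m'Rx-xRm')\,e^{-(\eta-\eta')(x)}\,\mu'(dx)=0 .$$
By uniqueness of Laplace transforms, $\mu'$ is invariant under the linear flow generated by $x\mapsto m'Rx-xRm'$. In particular $m'Rm=mRm'$ for every $R$.

Since $m+m'$ is positive definite, $m$ and $m'$ can be diagonalized by one congruence. The last identity then says that they are proportional. Neither is zero, so both lie in $\Omega$. Hence $\mu'$, and likewise $\nu'$, is $K_m$-invariant, and $K_m$ acts on $\mu,\nu$ by common tilts. If the line $\R m$ did not depend on $\eta'$, it would carry both $X$ and $Y$. So we obtain two different stabilizers, and they generate $N$.

In both cases the support of $\mu$ is $N$-invariant, so it spans $E$. By Proposition \ref{suff}(ii), $\theta\mapsto\theta\circ h^{-1}+c_h$ is a smooth affine action of $N$ on $E^*$. Since $N$ is connected and semisimple, complete reducibility gives a fixed point $\theta$. This means that $e^\theta\mu$ and $e^\theta\nu$ are $N$-invariant.

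We show that $\theta\in\Omega^*$. The linear automorphisms which preserve a finite measure with spanning support form a compact group (apply [3] after adding an atom at $0$). The stabilizer of $\theta$ in $N$ preserves $\mu$, so it is compact and lies in some $K_v$. Its dimension is at least $\dim N-\dim E+1=\dim K$, because $N$ preserves the determinant on $E^*$ and so has no open orbit there. It therefore equals $K_v$, and $\theta$ is a real multiple of an element of $\Omega^*$. The multiple is positive, since otherwise $e^\theta\mu$ would be a finite measure invariant under the noncompact group $N$.

Parts (i) and (ii) now follow by decomposing the invariant measures along the orbits of $N$. In $\Omega$, these are the level sets of $\det$. In case (ii), the other orbits are the sets of matrices of rank $n<r$. The invariant measure on such an orbit is, up to a constant, the image of Lebesgue measure by $(\xi_1,\dots,\xi_n)\mapsto\sum\xi_i\xi_i^*$.

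For (iii), let $z_i$ be the logarithms of the diagonal Cholesky entries. By the Bartlett decomposition, under a Wishart distribution they are independent, with positive continuous densities $f_i$. This gives one implication. By (i), the distribution of $z$ for $X$ is $\prod f_i(z_i)\,\omega(dz)$, where $\omega$ is invariant under the translations preserving $\sum z_i$. If the $z_i$ are independent, $\omega$ is a product measure. Every translation then multiplies each of its factors by a constant, so the factors are proportional to $e^{\kappa z_i}dz_i$, with a common $\kappa$. Thus $\mu$ is a Wishart distribution weighted by a power of the determinant, which is again a Wishart distribution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{poset}]
Call real numbers $(\lambda_{ij})_{j\prec i}$ admissible if $\lambda_{ij}=\lambda_{ik}$ whenever $j$ and $k$ are comparable. Since intervals are chains, this says that $\lambda_{ij}$ depends only on the last edge from $j$ to $i$. For $x=\pr(TT^*)$, put $q(x)=\sum_{j\prec i}\lambda_{ij}|t_{ij}|^2$. This function is $K$-invariant. The matrix $1+ze_{ij}$ adds $z$ times row $j$ of $T$ to row $i$. For admissible $\lambda$, it follows that
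\begin{equation}\label{q}
q\big((1+ze_{ij})\cdot x\big)-q(x)=\lambda_{ij}\big(2\re(\bar zx_{ij})+|z|^2x_{jj}\big).
\end{equation}
Hence $q\circ h-q$ is linear for every $h\in N$. The $N$-invariant Radon measures on $\Omega$ are the products of a measure on the diagonal of $T$ and Lebesgue measure on its other entries. So, under (a) and (b), $N$ acts by common tilts, and the pair is isotropic.

Conversely, let the pair be isotropic. By Theorem \ref{main} or Theorem \ref{disc}, $N$ acts by common tilts. The affine action of the compact group $K$ on $E^*$ has a fixed point $\theta$, so $e^\theta\mu$ and $e^\theta\nu$ are $K$-invariant. Let $c'_h$ be the cocycle of these two measures, and let $\ell_C$ be its derivative at the identity in the direction $C$. Since $c'$ vanishes on $K$, the map $C\mapsto\ell_C$ is $K$-equivariant. Comparing characters of $K$ gives
$$\ell_{ze_{ij}}(x)=2\re(\lambda_{ij}\bar zx_{ij}),\qquad\text{with }\lambda_{ij}\in\F .$$
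For $j,k\prec i$, the elements $C=ze_{ij}$ and $C'=z'e_{ik}$ commute. The cocycle identity then gives $\ell_C(C'x)=\ell_{C'}(Cx)$, that is,
$$\re(\lambda_{ij}\bar zz'x_{kj})=\re(\lambda_{ik}\bar z'zx_{jk}).$$
Thus $\lambda_{ij}=\overline{\lambda_{ik}}$ when $j$ and $k$ are comparable or equal. So $\lambda$ is real and admissible. By (\ref{q}), the cocycles $c'_h$ and $q-q\circ h^{-1}$ agree on $K$ and have the same derivative on $\mathcal T^1$. They are therefore equal, and $e^{\theta+q}\mu$ and $e^{\theta+q}\nu$ are $N$-invariant.

The function $\theta+q$ is a sum of Hermitian forms in the columns of $T$. Since $\mu$ is finite, each form is positive definite in the subdiagonal entries of its column. So there is $Z\in\mathcal T^1$ such that, for each fixed diagonal $D$, the minimum of $\theta+q$ is attained at $T=ZD$. By (\ref{q}), we have $(\theta+q)(Z\cdot x)=\tr(\theta'x)+q(x)$ for some $\theta'\in E$. On each $N$-orbit this function is minimal at the diagonal matrix, which forces $\theta'$ to be diagonal.

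Given their diagonals, the Cholesky factors of $Z^{-1}\cdot X$ and $Z^{-1}\cdot Y$ therefore have the same density, proportional to
$$\prod_{j\prec i}\exp\big(-(\lambda_{ij}+\theta'_{ii})|t_{ij}|^2\big).$$
The coefficients are positive and admissible. This proves (a) and (b).
\end{proof}

\end{document}
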